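# Ordinal Optimization at the Full-Information Rate for Separable Convex Discrete Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the online allocation of $K$ identical resources to $N$ users with separable convex costs. Only the marginal costs adjacent to the allocation in use can be estimated, and at most one resource may be moved per period. Cassandras, Dai, and Panayiotou gave an ordinal scheme that converges in probability, and later sharpened its analysis. We determine the best possible rate. Suppose every comparison of unequal marginal costs is correct with conditional probability at least $p\in(1/2,1)$. Then a simple parameter-free scheme almost surely reaches the optimal set and stays there. If the optimum is unique, the probability of any error from period $T$ on is at most $(2\sqrt{p(1-p)})^{T}e^{O(\sqrt T)}$. No scheme has a better worst-case exponent, even if it observes all $NK$ marginal costs in every period. For a unique optimum and real-valued comparisons that are i.i.d. over time, a second, computationally expensive scheme attains the full-information exponent without knowing the noise law. For light-tailed estimates satisfying a nondegeneracy condition, no consistent scheme does better on any individual instance.**

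***Index Terms*—Large deviations, ordinal optimization, resource allocation, stochastic optimization.**

## I. Introduction

Buffer slots, radio channels, and transmission slots come in indivisible units that must be shared among competing users. With $K\ge1$ resources and $N\ge2$ users, the basic problem is

$$(\mathbf{RA})\qquad \min_{s\in\mathcal S}\ L(s)=\sum_{i=1}^N L_i(n_i),\qquad \mathcal S=\Big\{s=[n_1,\dots,n_N]\in\mathbb Z_+^N:\ \sum_i n_i=K\Big\}.$$

In a stochastic system the costs $L_i$ are expectations that must be estimated during operation. An *online* scheme uses a single allocation both to run the system and to gather data. It learns only about that allocation's neighbors, and every exploratory visit to a nonoptimal allocation counts as an error.

Ordinal optimization [14] rests on the fact that the order of two costs can be learned exponentially fast [8], [12]. Cassandras, Dai, and Panayiotou [4] built an online exchange scheme for (**RA**) on this fact. Their main result [4, Theorem 5] is convergence in probability. It requires strictly convex costs, a unique optimum, ergodic estimates, observation windows whose lengths tend to infinity, and a condition on tied comparisons. In [9] the same authors proved almost sure convergence under further conditions, and exponential convergence for regenerative systems. Their scheme, however, discards its estimates after every window. Section V gives a two-user Gaussian example in which its error exponent, measured in elapsed time, is zero for polynomial window lengths and at most a quarter of the optimum for any window lengths.

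Other work addresses related questions. An online method based on a continuous surrogate appears in [13]. Local search methods for simulation optimization converge almost surely [15], with exponentially small error under suitable conditions [18], but they are free to simulate solutions other than the one they report. Simulation-cost and regret bounds for discretely convex objectives are given in [19] and [16]. For one-dimensional monotone and concave thresholding, [6] finds the error exponent up to a constant factor. For several adaptive sampling problems, no single algorithm attains the best exponent on all instances [10]. We know of no earlier sharp exponent for the online problem (**RA**).

We show that, when the optimum is unique, online operation need not cost anything in the exponent. Our benchmark is the *full-information exponent* $\Gamma$ of an observer who compares all pairs of marginal costs in every period.

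1. A purely ordinal scheme with $O(N^2)$ work per period attains $\Gamma$ for ordinal comparisons, with an explicit finite-time bound (Theorem 1).
2. The same scheme converges almost surely under the remaining hypotheses of [4, Theorem 5] when strict convexity, uniqueness, and the tie condition are all dropped (Theorem 2 and Corollary 3.1).
3. A second scheme attains $\Gamma$ for real-valued comparisons with any unknown law that is i.i.d. over time (Theorem 3). Its computation and its lower-order term grow with $|\mathcal S|$.
4. These exponents cannot be improved, either in the worst case (Theorem 4) or, for consistent schemes, at any nondegenerate light-tailed instance (Theorem 5).

Several ingredients are classical: sequential tests [17], search by a self-correcting walk [11], Copeland's win count, and the cancellation of conflicting votes [2]. The contribution is to arrange them so that, whenever the allocation is wrong, almost all of the elapsed time is accounted for by misleading data.

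Section II sets up the model. Sections III and IV present the two schemes, Section V gives the lower bounds, and Section VI concludes. The lemmas are proved in the appendices.

## II. Characterization of Optimal Allocations

Call $a=(i,n)$, with $1\le n\le K$, a *unit* of user $i$. Its marginal cost is $\mu(a)=L_i(n)-L_i(n-1)$. We assume throughout:

**A1)** For every $i$, $\mu(i,n)$ is nondecreasing in $n$.

An allocation $s$ holds the $K$ units in $H(s)=\{(i,n):n\le n_i\}$. Up to a constant, $L(s)$ is the sum of their marginal costs. The units *visible* at $s$ are

$$d_i=(i,n_i)\ \text{ for } n_i\ge1,\qquad u_j=(j,n_j+1)\ \text{ for } n_j<K.$$

Moving a resource from $i$ to $j\ne i$ changes the cost by $\mu(u_j)-\mu(d_i)$. As in [4, Theorem 1], $s$ is optimal if and only if

$$\max_i\mu(d_i)\le\min_j\mu(u_j).\tag{1}$$

Indeed, under (1) and A1), $H(s)$ consists of $K$ cheapest units. If (1) fails, then by A1) it fails for two different users, and an exchange lowers the cost.

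A *pair* will always mean an ordered pair of units of different users. For $x\in\mathcal S$, let $\mathcal P_x$ be the set of pairs $(a,b)$ with $a\notin H(x)$ and $b\in H(x)$. Let $\mathcal P_x(s)$ consist of those whose two units are visible at $s$. Then $\mathcal P_s(s)$ consists of the pairs $(u_j,d_i)$, while

$$x\ne s\ \Longrightarrow\ \mathcal P_x(s)\text{ contains a pair }(d_i,u_j),\tag{2}$$

as one sees by choosing $x_i<n_i$ and $x_j>n_j$. Since at most $2N$ units are visible, $1\le|\mathcal P_x(s)|\le N^2$.

The symbol $s^*=[n_1^*,\dots,n_N^*]$ is used only when the optimum is unique. We then write $\mathcal P=\mathcal P_{s^*}$ and call its members *critical*. Every exchange at $s^*$ strictly raises the cost, so A1) gives $\mu(a)>\mu(b)$ for every critical pair.

*Observations.* In period $t=1,2,\dots$ the system runs under an allocation $s_t$ and produces an estimate $X_t(a)$ for every visible unit $a$. This is the concurrent-estimation setting of [4, Section V]. A *comparison* is a real random variable $Y_t(a,b)=-Y_t(b,a)$, observed for each visible pair. The two main examples are:

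- the *difference* $X_t(a)-X_t(b)$;
- the *ordinal comparison*, which is the sign $\pm1$ of this difference, with ties settled by a fair coin.

Let $\mathcal F_t$ be the history through period $t$. An online scheme chooses an $\mathcal F_t$-measurable $s_{t+1}$ that differs from $s_t$ by at most one exchange. Its *error exponent* is

$$\kappa=\liminf_{t\to\infty}-\frac1t\ln\operatorname{Prob}[s_t\ne s^*].$$

In the *i.i.d. model*, the arrays $Y_t$, indexed by all pairs, are independent and identically distributed over $t$, and only the visible entries are revealed. Dependence within a period is arbitrary. Define

$$I(a,b)=-\ln\inf_{\theta\ge0}E\big[e^{-\theta Y_1(a,b)}\big],\qquad \Gamma=\min_{(a,b)\in\mathcal P}I(a,b).\tag{3}$$

Chernoff's theorem [5] states that $t^{-1}\ln\operatorname{Prob}[\sum_{l\le t}Y_l(a,b)\le0]\to-I(a,b)$. Thus an observer who accumulates every comparison in every period misorders some critical pair with a probability of exponent $\Gamma$.

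## III. Online Ordinal Optimization Algorithm

The first scheme, *sequential exchange*, works in stages $m=1,2,\dots$. The allocation is fixed within a stage. The *score* $G_t(a,b)$ of a visible pair is the sum of its comparisons from the start of the current stage through period $t$. Define

$$i^*=\arg\max_{i:\,n_i\ge1}\ \#\{l\ne i:\ n_l\ge1,\ G_t(d_i,d_l)>0\},\tag{4}$$

$$j^*=\arg\max_{j:\,n_j<K}\ \#\{l\ne j:\ n_l<K,\ G_t(u_l,u_j)>0\},\tag{5}$$

with ties resolved in favor of the smallest index.

**ALGORITHM (SE):**

**1.0** Start from any allocation, with $m=1$ and all scores zero.

**2.1** Observe one period, update the scores, and compute $i^*$ and $j^*$.

**2.2** If $i^*\ne j^*$, $G_t(d_{i^*},u_{j^*})\ge m$, and the stage has lasted at least $\lceil\sqrt m\rceil$ periods, go to **3.0**. Otherwise go to **2.1**.

**3.0** Move one resource from $i^*$ to $j^*$, reset the scores, increase $m$ by one, and go to **2.1**.

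*Interpretation:* The donor is the user whose last unit looks most costly, and the recipient is the user whose next unit looks cheapest. Counting wins makes these choices meaningful even when the scores are not transitive. The $m$th exchange is made once it leads by $m$. For ordinal comparisons this takes at least $m$ periods, so the duration test is redundant.

Let $m_t$ be the stage containing period $t$. Always $t>\sum_{r<m_t}\sqrt r$, and in the ordinal case $t\ge1+m_t(m_t-1)/2\ge m_t^2/4$. Hence

$$m_t=O(t^{2/3})\ \text{ in general},\qquad m_t\le2\sqrt t\ \text{ for ordinal comparisons}.\tag{6}$$

### A. Properties of the Resource Allocation Process

In this subsection the optimum is unique. The lemmas are proved in Appendix I.

*Lemma 3.1:* If $s_t\ne s^*$ and every visible critical pair has $G_t>0$, then $n_{i^*}>n^*_{i^*}$ and $n_{j^*}<n^*_{j^*}$. In particular, $(d_{i^*},u_{j^*})$ is a critical pair.

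For the analysis only, fix $B>0$ and put $c=B+B^2/4$. Define $\bar G_t\le G_t$ in the same way as $G_t$, with each summand $Y$ replaced by $\min\{Y,B\}$. Let $\rho_m=\sum_i(n_i-n_i^*)^+\le K$ be the number of exchanges separating the allocation of stage $m$ from $s^*$.

*Lemma 3.2:* Let period $t$ belong to stage $m$.

**P1:** If $s_t\ne s^*$, some pair in $\mathcal P(s_t)$ has $\bar G_t\le m+c$.

**P2:** If the stage ends with period $t$, some pair in $\mathcal P(s_t)$ has $\bar G_t\le m(\rho_m-\rho_{m+1})+c$.

Property P2 is the key. The weakest critical score of a stage is bounded by the progress made in that stage, and progress telescopes. The next lemma exploits this.

*Lemma 3.3:* Let $\theta>0$ and let $\gamma_1,\gamma_2,\dots$ be real constants such that

$$E\big[e^{-\theta\min\{Y_t(a,b),B\}}\mid\mathcal F_{t-1}\big]\le e^{-\gamma_t}\quad\text{for all }t\text{ and all }(a,b)\in\mathcal P(s_t).\tag{7}$$

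Then there is a nonnegative supermartingale $M_t$, with $M_0=1$, such that

$$s_t\ne s^*\ \Longrightarrow\ \ln M_t\ge\sum_{l\le t}\gamma_l-m_t\big[\theta(K+c)+2\ln N\big].\tag{8}$$

### B. Convergence of the Resource Allocation Process

For $p\in(1/2,1)$, set

$$\theta_p=\tfrac12\ln\frac p{1-p},\qquad \gamma(p)=-\ln\big(2\sqrt{p(1-p)}\big).$$

A $\pm1$ variable $Y$ that equals $1$ with probability at least $p$ satisfies

$$E[e^{-\theta_pY}]\le pe^{-\theta_p}+(1-p)e^{\theta_p}=e^{-\gamma(p)}.\tag{9}$$

We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

*Theorem 1:* Suppose the optimum is unique, the comparisons are ordinal, and for some $p\in(1/2,1)$,

$$\operatorname{Prob}[Y_t(a,b)=1\mid\mathcal F_{t-1}]\ge p\tag{10}$$

for all $t$ and all visible critical pairs. Then, from any initial allocation and for every $T\ge1$, (SE) satisfies

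$$\operatorname{Prob}[s_t\ne s^*\text{ for some }t\ge T]\le\exp\big(-\gamma(p)T+2C\sqrt T\big),\qquad C=\theta_p(K+2)+2\ln N.\tag{11}$$

In the i.i.d. model, it follows that $\kappa\ge\Gamma$.

*Proof:* By (9), Lemma 3.3 applies with $B=1$, $\theta=\theta_p$, and $\gamma_t=\gamma(p)$. Here $c\le2$. By (6) and (8), an error in period $t$ forces $\ln M_t\ge h(t)$, where $h(t)=\sqrt t\,(\gamma(p)\sqrt t-2C)$.

If $h(T)\le0$, then (11) is trivial. Otherwise $h(t)\ge h(T)$ for all $t\ge T$, and Ville's inequality gives (11).

In the i.i.d. model, let $p$ be the smallest probability of a correct critical comparison. Then (3) gives $\Gamma=\gamma(p)$. If that probability is $1$, let $p\uparrow1$ instead. ∎

The bound (11) needs neither independence nor stationarity, and the algorithm does not know $p$. It also does not involve the size of the search space: for fixed $p$, it becomes small after $O((K+\ln N)^2)$ periods.

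We next allow several optimal allocations. Call a pair *strict* if $\mu(a)>\mu(b)$.

*Theorem 2:* Suppose the comparisons are ordinal and, for some $p\in(1/2,1)$ and some constant $t_0$, (10) holds for all $t>t_0$ and all visible strict pairs. Then, under (SE), with probability one $s_t$ is optimal for all sufficiently large $t$.

*Proof:* Call stage $m$ *faulty* if, at some time when it has lasted at least $m$ periods, a visible strict pair has a nonpositive score. Let $m>t_0$, and let $\ell$ count the periods of the stage. For each visible strict pair, $\exp(\gamma(p)\ell-\theta_pG)$, stopped at the end of the stage, is a supermartingale by (9). Fewer than $2N^2$ strict pairs are visible, so stage $m$ is faulty with probability at most $2N^2e^{-\gamma(p)m}$. By the Borel–Cantelli lemma, almost surely only finitely many stages are faulty.

Suppose all visible strict pairs have positive scores. By the counting fact that opens Appendix I, $i^*$ then maximizes $\mu(d_i)$ and $j^*$ minimizes $\mu(u_j)$. If the allocation is not optimal, (1) gives $\mu(d_{i^*})>\mu(u_{j^*})$, and A1) gives $i^*\ne j^*$. There are now two cases.

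*Case 1: There are infinitely many stages.* Stage $m$ lasts at least $m$ periods, so a nonfaulty stage ends with all strict scores positive. At a nonoptimal allocation, its exchange strictly lowers the cost. At an optimal one, its exchange cannot raise the cost, since $(u_{j^*},d_{i^*})$ would then be a strict pair with a negative score. As $\mathcal S$ is finite, the allocation is eventually optimal forever.

*Case 2: Some stage never ends.* For a fixed strict pair, sum $\gamma(p)-\theta_pY_l(a,b)$ over the periods $l\in(t_0,t]$ in which the pair is visible. The exponential of this sum is a nonnegative supermartingale, hence almost surely bounded. Therefore every visible strict score in the last stage tends to infinity. At a nonoptimal allocation, the test in Step 2.2 would eventually succeed. So the last allocation is optimal. ∎

*Corollary 3.1:* Let period $t$ be a sample path of length $f(t)$, where $f(t)\to\infty$ arbitrarily slowly. As in [4], suppose that the law of the estimates depends on the past only through $s_t$, and that the estimates converge in probability to $\mu$ as the length grows. Then (SE) with ordinal comparisons is almost surely optimal from some period on. If the optimum is unique, then also $t^{-1}\ln\operatorname{Prob}[s_t\ne s^*]\to-\infty$.

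*Proof:* Since $\mathcal S$ is finite, for each $p\in(1/2,1)$ there is a $t_0$ after which (10) holds for all visible strict pairs. Theorem 2 gives the first claim. For the second, apply Lemma 3.3 with $B=1$ and $\theta=\theta_p$, taking $\gamma_t=-\theta_p$ for $t\le t_0$ and $\gamma_t=\gamma(p)$ afterward. Markov's inequality gives $\kappa\ge\gamma(p)$. Now let $p\uparrow1$. ∎

*Corollary 3.2:* In the i.i.d. model with a unique optimum and real-valued comparisons, (SE) has

$$\kappa\ge\sup_{\theta>0}\ \min_{(a,b)\in\mathcal P}\ \big(-\ln E[e^{-\theta Y_1(a,b)}]\big).\tag{12}$$

The right side equals $\Gamma$ if the critical comparisons are Gaussian with positive means and a common variance.

*Proof:* Fix $\theta$. Since $e^{-\theta\min\{Y,B\}}\le e^{-\theta Y}+e^{-\theta B}$, condition (7) holds with $e^{-\gamma_t}=\max_{\mathcal P}E[e^{-\theta Y_1}]+e^{-\theta B}$ whenever this is finite. Combine (8), (6), and Markov's inequality, and then let $B\to\infty$.

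In the Gaussian case, scale the variance to $1$ and let $g$ be the smallest critical mean. The choice $\theta=g$ gives the value $g^2/2=\Gamma$. The right side of (12) never exceeds $\Gamma$. ∎

## IV. Online Optimization Algorithm for General Noise

The bound (12) uses one $\theta$ for all pairs, whereas (3) allows each pair its own. The two can differ when the noise laws vary from pair to pair. Our second scheme closes this gap by offsetting evidence about a pair only against other evidence about the same pair. In this section the optimum is unique, and we assume:

**A2)** There are constants $A\ge1$, $\gamma>0$, and $\theta_{ab}>0$ with the following property. If an allocation $s$, chosen at the end of period $t$, is held for $k$ periods, then

$$E\Big[\exp\Big(-\theta_{ab}\sum_{l=t+1}^{t+k}Y_l(a,b)\Big)\Bigm|\mathcal F_t\Big]\le Ae^{-\gamma k}\quad\text{for all }(a,b)\in\mathcal P(s).$$

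In the i.i.d. model, A2) holds with $A=1$ for every $\gamma\in(0,\Gamma)$. The factor $A$ allows for dependence over time. None of these constants is known to the algorithm.

The scheme, *ledger cancellation*, works in rounds. Round $k$ observes a target allocation $\sigma_k$ for $k$ periods and records the array $Z_k$ of summed comparisons, with invisible entries set to zero. The round enters with weight $w_k=1$, and this weight may later be reduced. The *ledger* of an allocation $s$ is

$$R_s=\sum_{l:\ \sigma_l=s}w_lZ_l .$$

It is *empty* if all its weights are zero. An array *confirms* $s$ if it is positive on $\mathcal P_s(s)$. We call $s$ *confirmed* if $R_s$ confirms $s$.

To pool neighboring ledgers, let $\bar{\mathcal S}=\{z\in\mathbb R_+^N:\sum_iz_i=K\}$. For $z\in\bar{\mathcal S}$, put

$$\beta_s(z)=(1-\|z-s\|_\infty)^+,\qquad R^z=\sum_{s\in\mathcal S}\beta_s(z)R_s,\qquad V(z)=\{\text{units }(i,n):\ n-1\le z_i\le n\}.$$

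We have $\beta_s(z)>0$ exactly when $s$ is obtained by rounding each coordinate of $z$ up or down. At least one such $s\in\mathcal S$ exists, and all units of $V(z)$ are visible at every such $s$. Say that $z$ *supports* $x\in\mathcal S$ if $R^z(a,b)>0$ for all $(a,b)\in\mathcal P_x$ with $a,b\in V(z)$.

**ALGORITHM (LC):**

**1.0** Let $k=1$, let $\sigma_1$ be the initial allocation, and let all ledgers be empty.

**2.0** Spend $K$ periods going to $s=\sigma_k$ by a shortest sequence of exchanges, waiting there after arrival. Then hold $s$ for $k$ periods and record $Z_k$.

**3.0** Let $R$ be the ledger of $s$ before this round. Suppose $R$ confirms $s$ but $R+Z_k$ does not. Then let $\alpha\in(0,1]$ be the least number for which $R+\alpha Z_k$ does not confirm $s$, set the earlier weights of this ledger to zero, and set $w_k=1-\alpha$. In all other cases keep $w_k=1$.

**4.1** If $s$ is now confirmed, set $\sigma_{k+1}=s$.

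**4.2** Otherwise, take the lexicographically first $z\in\bar{\mathcal S}$ that supports no allocation. Let $\sigma_{k+1}$ be the first maximizer of $\beta_{s'}(z)$ over $s'$. Multiply the weights of each ledger $R_{s'}$ by $1-\beta_{s'}(z)/\beta_{\sigma_{k+1}}(z)$.

**5.0** Increase $k$ by one and go to **2.0**.

*Interpretation:* The scheme stays at an allocation as long as its own ledger says that it is optimal. Data are discarded only in combinations that contradict every allocation, including the unknown optimum. Time whose data have been discarded is therefore time during which the noise was misleading.

### A. Properties of the Cancellation Process

The following two lemmas are proved in Appendix II.

*Lemma 4.1:* If no allocation is confirmed, the points of $\bar{\mathcal S}$ that support no allocation form a nonempty compact set.

A *deletion* is the family $(\epsilon_l)$ of amounts subtracted from the weights in one execution of Step 3.0 or Step 4.2. A nonnegative family $(\epsilon_l)$ *refutes* $x$ if some pair $(a,b)\in\mathcal P_x$ is visible at $\sigma_l$ whenever $\epsilon_l>0$ and satisfies $\sum_l\epsilon_lZ_l(a,b)\le0$.

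*Lemma 4.2:* Algorithm (LC) is well defined and has the following properties.

**P3:** At the start of a round, at most one allocation is confirmed. If there is one, the system remains at it throughout the round. Every unconfirmed allocation has at most one nonzero weight in its ledger.

**P4:** Every deletion refutes every allocation. The weights in the ledger of a confirmed allocation refute every other allocation.

### B. Convergence of the Cancellation Process

*Theorem 3:* Suppose the optimum is unique and A2) holds. Then, for every $t\ge1$, (LC) satisfies

$$\operatorname{Prob}[s_t\ne s^*]\le\exp\big(-\gamma t+2C'\sqrt t\big),\qquad C'=\gamma(|\mathcal S|+K+1)+\ln(1+AN^2).\tag{13}$$

Consequently $s_t=s^*$ from some period on, almost surely. In the i.i.d. model, $\kappa\ge\Gamma$.

*Proof:* For each round $l$, define

$$U_l=\max_{(a,b)\in\mathcal P(\sigma_l)}\big(\gamma l-\theta_{ab}Z_l(a,b)\big)^+ .$$

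By A2), the conditional expectation of $e^{U_l}$, given the history before the $l$ recorded periods, is at most $1+AN^2$. Hence

$$E\Big[\exp\sum_{l<k}U_l\Big]\le(1+AN^2)^k.\tag{14}$$

If $(\epsilon_l)$ refutes $s^*$ through the pair $(a,b)$, then

$$\sum_l\epsilon_lU_l\ \ge\ \sum_l\epsilon_l\big(\gamma l-\theta_{ab}Z_l(a,b)\big)\ \ge\ \gamma\sum_l\epsilon_l\,l.\tag{15}$$

Let period $t$ lie in round $k$, and suppose $s_t\ne s^*$. By P3, $s^*$ is not confirmed at the start of that round. At that moment, the original unit weight of each round $l<k$ is divided among three kinds of places:

1. past deletions;
2. the ledger of a confirmed allocation other than $s^*$, if there is one;
3. the ledgers of unconfirmed allocations.

By P4, each family of the first two kinds refutes $s^*$. By P3, the third kind involves at most $|\mathcal S|$ rounds. Summing (15) over the refuting families and using $U_l\ge0$, we obtain

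$$\sum_{l<k}U_l\ \ge\ \gamma\Big(\frac{k(k-1)}2-|\mathcal S|k\Big).\tag{16}$$

Round $l$ lasts $K+l$ periods. Thus $k$ is determined by $t$, and

$$1+\frac{k(k-1)}2\ \le\ t\ \le\ \frac{k(k-1)}2+(K+1)k.$$

In particular $k\le2\sqrt t$. Markov's inequality with (14) and (16) gives $\operatorname{Prob}[s_t\ne s^*]\le e^{-\gamma t+C'k}$, which proves (13). The remaining claims follow from the Borel–Cantelli lemma and from letting $\gamma\uparrow\Gamma$. ∎

## V. Lower Bounds and an Example

The next two theorems apply even to *unrestricted* schemes. These see all $NK$ estimates in every period, may randomize, and may jump between arbitrary allocations. The proofs adapt standard testing arguments [1], [5].

*Theorem 4:* For all $N\ge2$, $K\ge1$, and $p\in(1/2,1)$, there are two instances with the following properties. Each has strictly convex costs, a unique optimum, and unbiased i.i.d. estimates whose ordinal comparisons satisfy (10) for all strict pairs. For every unrestricted scheme and every $t$, at least one of them has

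$$\operatorname{Prob}[s_t\ne s^*]\ge\frac{e^{-\gamma(p)t-\theta_p}}{2(t+1)}.$$

*Proof:* Let $v(i,n)=nN+i$. These values are consecutive integers, so the units $b$ and $a$ with the $K$th and $(K+1)$th smallest values belong to different users. Let $v'$ be $v$ with these two values interchanged, and put $q=1-p$.

In the first instance, $X_t=v$ with probability $p$ and $X_t=v'$ otherwise. In the second, $p$ and $q$ are interchanged. Take $\mu=E[X_t]$ in each. The marginal costs are then distinct and increasing for each user, and (10) holds. The first optimum holds $b$ and not $a$, while the second holds $a$ and not $b$.

Since the optima differ, the two error probabilities sum to at least $\sum_\omega\min\{P_1(\omega),P_2(\omega)\}$, where $\omega$ ranges over $\{v,v'\}^t$. At least $2^t/(t+1)$ sequences contain $v$ exactly $\lfloor t/2\rfloor$ times. Each of them contributes at least $(pq)^{t/2}\sqrt{q/p}$. ∎

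Thus the exponent in Theorem 1 is sharp for every $N$, $K$, and $p$. We now turn to individual instances, using differences as the comparisons.

Let $\mathcal L$ be the class of laws of $X_1\in\mathbb R^{NK}$ that have an everywhere finite moment generating function, and whose means $\mu(i,n)$ are strictly increasing in $n$ and determine a unique optimum. A scheme is *consistent* if it converges in probability to the optimum under i.i.d. sampling from every law in $\mathcal L$. Every such law has $\Gamma>0$, so (LC) is consistent.

Call $P\in\mathcal L$ *regular* if the following two conditions hold.

**R1)** The minimum in (3) is attained by a single pair $(a,b)$, and $Y=X_1(a)-X_1(b)$ is negative with positive probability.

Under R1), $E_P[e^{-\theta Y}]$ has a unique minimizer $\theta^*\in(0,\infty)$. Define $Q_\theta$ by $dQ_\theta\propto e^{-\theta Y}dP$.

**R2)** The means under $Q_{\theta^*}$ are still strictly increasing in $n$ for each user.

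*Remark:* Given R1), condition R2) is automatic if $X_1(i,n)$ is almost surely nondecreasing in $n$, because $Q_{\theta^*}$ and $P$ have the same null sets. It also holds for independent Gaussian estimates of equal variance when the $K$th and $(K+1)$th cheapest units belong to different users. In that case the tilt only moves their two means to the midpoint.

*Theorem 5:* At every regular $P\in\mathcal L$, every consistent unrestricted scheme satisfies

$$\limsup_{t\to\infty}-\frac1t\ln P[s_t\ne s^*]\le\Gamma.$$

Hence (LC) has the best exponent among consistent schemes at all regular laws simultaneously.

*Proof:* Let $D(\theta)=E_{Q_\theta}[\ln(dQ_\theta/dP)]$, and let $\nu$ be the mean vector under $Q_{\theta^*}$. Since $\theta^*$ is a minimizer, $\nu(a)=\nu(b)$ and $D(\theta^*)=\Gamma$.

We claim that $\nu(a')>\nu(b')$ whenever $a'\notin H(s^*)$, $b'\in H(s^*)$, and $(a',b')\ne(a,b)$. For units of the same user, this is R2). For different users, suppose $\nu(a')\le\nu(b')$. Jensen's inequality gives, for all $\eta\ge0$,

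$$\ln E_P\big[e^{-\eta Y_1(a',b')}\big]\ \ge\ -\eta\big(\nu(a')-\nu(b')\big)-D(\theta^*)\ \ge\ -\Gamma.$$

Then $I(a',b')\le\Gamma$, contrary to R1). This proves the claim.

Thus all other units of $H(s^*)$ have means below $\nu(a)=\nu(b)$, and all remaining units have means above it. For $\theta$ slightly larger than $\theta^*$, these separations and R2) persist, while $E_{Q_\theta}[Y]<0$. Hence $Q_\theta\in\mathcal L$, and its optimum holds $a$ in place of $b$.

By consistency, $Q_\theta[s_t\ne s^*]\to1$. Fix $\epsilon>0$. By the law of large numbers, the log-likelihood ratio of $t$ observations is at most $t(D(\theta)+\epsilon)$ with $Q_\theta$-probability tending to one. Therefore

$$P[s_t\ne s^*]\ge(1-o(1))\,e^{-t(D(\theta)+\epsilon)}.$$

Let $\epsilon\downarrow0$ and $\theta\downarrow\theta^*$. ∎

Finally, we show that no sharper analysis of the scheme in [4] could give these rates. Take $N=2$ and $K=1$. Let the differences for the single critical pair be i.i.d. Gaussian with mean $g>0$ and variance $1$. Then $\Gamma=g^2/2$, and both (SE) and (LC) attain it.

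*Proposition 5.1:* In this example, run the process [4, (28)–(32)] with sample means over consecutive windows of $f(k)\ge1$ periods, and put $T_k=f(1)+\dots+f(k)$. For every deterministic schedule $f$, we have $\kappa\le\Gamma/4$. If $T_{k+1}/T_k\to1$, as it does for polynomial $f$, then $\kappa=0$.

*Proof:* An iteration of that process is either a comparison or a reset of its candidate set. A comparison gives the resource to the user that looks better in the current window. It is followed by a reset if it makes no move, and by another comparison otherwise. A reset makes no move and is followed by a comparison.

Suppose $\kappa>0$. By the Borel–Cantelli lemma, the allocation is eventually $s^*$, after which comparisons and resets alternate. So for all large $k$ of one fixed parity, iteration $k$ is a comparison at $s^*$ with probability bounded away from zero.

Independently of that event, windows $k$ and $k+1$ both have the wrong sign with probability at least $\exp(-\Gamma(T_{k+1}-T_{k-1})-O(\ln T_{k+1}))$. The allocation is then wrong through the end of iteration $k+3$. Put $r_k=T_{k-1}/T_{k+1}\in(0,1)$. Along the chosen parity,

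$$\frac\kappa\Gamma\ \le\ \liminf\frac{T_{k+1}-T_{k-1}}{T_{k+3}}\ =\ \liminf\,(1-r_k)r_{k+2}\ \le\ \liminf\frac{r_{k+2}}{4r_k}\ \le\ \frac14 .$$

The last inequality holds because a bounded positive sequence cannot grow geometrically. (This is the familiar factor of four for doubling strategies; see [7].) If $T_{k+1}/T_k\to1$, then $r_k\to1$ and the bound is zero, contradicting $\kappa>0$. ∎

## VI. Conclusions and Future Work

For separable convex costs with a unique optimum and observations that are i.i.d. over time, an online scheme can match the error exponent of an observer who makes every comparison in every period. For ordinal comparisons, and for Gaussian comparisons of equal variance, a simple sequential rule suffices.

Two questions remain open here. First, (LC) searches for a point over all ledgers, and the lower-order term in (13) contains $|\mathcal S|$. It shows that the rate is attainable, but we do not have an efficient scheme that attains it for arbitrary noise. Second, when there are several optima we have proved almost sure convergence but have not determined the best exponent.

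## Appendix I: Proofs of the Lemmas in Section III

We use a standard counting fact. Suppose that, for any two players in a finite set, at most one beats the other. If each member of a nonempty group beats all $e$ players outside it, then every player with the most wins belongs to the group. Indeed, members have at least $e$ wins and outsiders have at most $e-1$.

*Proof of Lemma 3.1:* The sets $\mathcal A^+=\{i:n_i>n_i^*\}$ and $\mathcal A^-=\{j:n_j<n_j^*\}$ are nonempty and disjoint. Moreover, $d_i\notin H(s^*)$ exactly when $i\in\mathcal A^+$, and $u_j\in H(s^*)$ exactly when $j\in\mathcal A^-$.

Thus every visible pair $(d_i,d_l)$ with $i\in\mathcal A^+$ and $l\notin\mathcal A^+$ is critical and has a positive score. The counting fact applied to (4) gives $i^*\in\mathcal A^+$. Likewise, every visible pair $(u_l,u_j)$ with $j\in\mathcal A^-$ and $l\notin\mathcal A^-$ is critical, so (5) gives $j^*\in\mathcal A^-$. ∎

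*Proof of Lemma 3.2:* For P1, suppose first that the stage has lasted at most $\lceil\sqrt m\rceil$ periods. Then every truncated score is at most $B\sqrt m+B\le m+c$.

Otherwise, period $t-1$ belongs to the same stage and passed the duration test, yet no exchange followed it. By Lemma 3.1, either some visible critical pair had $G_{t-1}\le0$, or the pair $(d_{i^*},u_{j^*})$ selected at that time was critical and had $G_{t-1}<m$. In both cases the pair in question satisfies $\bar G_t\le G_{t-1}+B\le m+c$.

For P2, define $\mathcal A^\pm$ as above, allowing them to be empty. The exchange gives

$$\rho_m-\rho_{m+1}=\mathbf 1[i^*\in\mathcal A^+]+\mathbf 1[j^*\in\mathcal A^-]-1.$$

*Case 1: The value is $1$.* Then $s_t\ne s^*$, and P1 applies.

*Case 2: The value is $0$.* One indicator equals one, so $s_t\ne s^*$. The other equals zero, so Lemma 3.1 shows that some visible critical pair has $\bar G_t\le G_t\le0$.

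*Case 3: The value is $-1$.* Then $(u_{j^*},d_{i^*})$ is critical. By Step 2.2 and antisymmetry, it has $\bar G_t\le G_t\le-m$. ∎

*Proof of Lemma 3.3:* Let $\tau_r$ be the last period of stage $r$, with $\tau_0=0$. For $t$ in stage $m$, define

$$W_t=\frac1{|\mathcal P(s_t)|}\sum_{(a,b)\in\mathcal P(s_t)}\exp\Big(\sum_{l=\tau_{m-1}+1}^t\gamma_l-\theta\bar G_t(a,b)\Big),\qquad M_t=W_t\prod_{r<m}W_{\tau_r}.$$

Whether period $t+1$ opens a new stage is determined by $\mathcal F_t$. If it does not, (7) gives $E[W_{t+1}\mid\mathcal F_t]\le W_t$. If it does, then $M_{t+1}=M_tW_{t+1}$ and $E[W_{t+1}\mid\mathcal F_t]\le1$. Hence $M_t$ is a supermartingale with $M_0=1$.

Now suppose $s_t\ne s^*$, so that $\rho_m\ge1$. In each $W_{\tau_r}$ keep only the term supplied by P2. In $W_t$ keep only the term supplied by P1, whose truncated score is at most $m\rho_m+c$. The retained truncated scores add up to at most

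$$\sum_{r<m}r(\rho_r-\rho_{r+1})+m\rho_m+mc\ =\ \sum_{r\le m}\rho_r+mc\ \le\ m(K+c).$$

Each of the $m$ normalizing factors is at least $N^{-2}$, and (8) follows. ∎

## Appendix II: Proofs of the Lemmas in Section IV

*Proof of Lemma 4.1:* Let $\mathcal O_x$ be the set of points that support $x$. The array $R^z$ is continuous in $z$, and $V(z')\subseteq V(z)$ for all $z'$ close enough to $z$. So $\mathcal O_x$ is open in $\bar{\mathcal S}$, and the set in the lemma is compact.

Suppose that set is empty. Following Browder's argument [3], take a continuous partition of unity $(\phi_x)$ with $\phi_x=0$ outside $\mathcal O_x$. The map $z\mapsto\sum_x\phi_x(z)\,x$ is a continuous self-map of the compact convex set $\bar{\mathcal S}$. By Brouwer's theorem it has a fixed point $z$. This point is a convex combination of allocations that it supports. None of these equals $z$: for $z\in\mathcal S$ we have $R^z=R_z$, so $z$ would be confirmed.

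We claim that the sets $H(x)\cap V(z)$, for $x$ supported by $z$, are nested. Otherwise there are supported allocations $x,y$ and units $a,b\in V(z)$ with $a\in H(y)\setminus H(x)$ and $b\in H(x)\setminus H(y)$. The user of $a$ receives more under $y$, and the user of $b$ receives more under $x$, so the two users differ. Then $R^z(a,b)>0$ and $R^z(b,a)>0$, contradicting antisymmetry.

Let $x^0$ give the smallest of these sets. Since $x^0\ne z$ and both have coordinate sum $K$, we have $x_i^0>z_i$ for some $i$. The unit $(i,\lfloor z_i\rfloor+1)$ lies in $H(x^0)\cap V(z)$, and hence in $H(x)$ for every supported $x$. Thus every supported $x$ has $x_i>z_i$, and $z$ cannot be a convex combination of them. ∎

*Proof of Lemma 4.2:* We show by induction that, at the start of each round:

1. no allocation other than the target is confirmed;
2. the target is confirmed or has an empty ledger;
3. every unconfirmed allocation has at most one nonzero weight.

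These statements hold initially. Consider Step 3.0 at the target $s$. If its ledger was empty, it now has one nonzero weight. If $s$ was confirmed and $R+Z_k$ confirms it, it remains confirmed. In the remaining case, $R+Z_k\le0<R$ on some pair of $\mathcal P_s(s)$. Then $Z_k$ is negative on that pair, so the new ledger $(1-\alpha)Z_k$ does not confirm $s$ and has at most one nonzero weight.

If Step 4.1 applies, the three statements are preserved. If Step 4.2 is reached, no allocation is confirmed, so Lemma 4.1 supplies $z$. Multiplication by nonnegative factors confirms no allocation, and it empties the ledger of the new target. This completes the induction. It also shows that a round starts with a confirmed allocation only after Step 4.1, when the system is already there. This proves P3.

For P4, a deletion in Step 4.2 satisfies $\sum_l\epsilon_lZ_l=R^z/\beta_{\sigma_{k+1}}(z)$. It involves only allocations at which all of $V(z)$ is visible. Since $z$ supports no allocation, the deletion refutes every allocation.

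A nonzero deletion in Step 3.0 removes $R+\alpha Z_k$. By the minimality of $\alpha$, this array is nonnegative on all pairs $(u_j,d_i)$ and zero on at least one. The zero entry refutes $s$. By antisymmetry the array is nonpositive on all pairs $(d_i,u_j)$, so by (2) it refutes every $x\ne s$. The same use of (2) applies to the ledger of a confirmed allocation. ∎

## References

[1] R. R. Bahadur, *Some Limit Theorems in Statistics*. Philadelphia: SIAM, 1971.

[2] R. S. Boyer and J S. Moore, "MJRTY—A fast majority vote algorithm," in *Automated Reasoning: Essays in Honor of Woody Bledsoe*. Dordrecht: Kluwer, 1991.

[3] F. E. Browder, "The fixed point theory of multi-valued mappings in topological vector spaces," *Math. Ann.*, vol. 177, pp. 283–301, 1968.

[4] C. G. Cassandras, L. Dai, and C. G. Panayiotou, "Ordinal optimization for a class of deterministic and stochastic discrete resource allocation problems," *IEEE Trans. Automat. Contr.*, vol. 43, pp. 881–900, 1998.

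[5] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, pp. 493–507, 1952.

[6] J. Cheshire, P. Ménard, and A. Carpentier, "Problem dependent view on structured thresholding bandit problems," in *Proc. ICML*, 2021.

[7] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.

[8] L. Dai, "Convergence properties of ordinal comparison in the simulation of discrete event dynamic systems," *J. Optim. Theory Appl.*, vol. 91, pp. 363–388, 1996.

[9] L. Dai, C. G. Cassandras, and C. G. Panayiotou, "On the convergence rate of ordinal optimization for a class of stochastic discrete resource allocation problems," *IEEE Trans. Automat. Contr.*, vol. 45, pp. 588–591, 2000.

[10] R. Degenne, "On the existence of a complexity in fixed budget bandit identification," in *Proc. COLT*, 2023.

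[11] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, pp. 1001–1018, 1994.

[12] P. Glynn and S. Juneja, "A large deviations perspective on ordinal optimization," in *Proc. Winter Simulation Conf.*, 2004.

[13] K. Gokbayrak and C. G. Cassandras, "Online surrogate problem methodology for stochastic discrete resource allocation problems," *J. Optim. Theory Appl.*, vol. 108, 2001.

[14] Y. C. Ho, R. S. Sreenivas, and P. Vakili, "Ordinal optimization of DEDS," *Discrete Event Dynamic Systems*, vol. 2, pp. 61–88, 1992.

[15] L. J. Hong and B. L. Nelson, "Discrete optimization via simulation using COMPASS," *Oper. Res.*, vol. 54, pp. 115–129, 2006.

[16] T. Oki and S. Sakaue, "No-regret M$^\natural$-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting," arXiv:2405.12439, 2024.

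[17] A. Wald, *Sequential Analysis*. New York: Wiley, 1947.

[18] H. Wang, R. Pasupathy, and B. W. Schmeiser, "Integer-ordered simulation optimization using R-SPLINE: Retrospective search with piecewise-linear interpolation and neighborhood enumeration," *ACM Trans. Model. Comput. Simul.*, vol. 23, 2013.

[19] H. Zhang, Z. Zheng, and J. Lavaei, "Stochastic localization methods for convex discrete optimization via simulation," arXiv:2012.02427, 2020.
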